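\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Rel}{{\rm Rel}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\DEG}{{\rm DEG}}
\newcommand{\DT}{{\rm DT}}
\newcommand{\N}[1]{{}^{\mbox{\tiny(#1)\ }}}

\begin{document}

\title{Exact Learning of Low-Degree Functions and\\ Decision Trees from Uniform Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many uniformly random examples are needed to identify a boolean function of real degree $d$ in $n$ variables. The known bounds are $\Omega(2^d\log n)$ and $O(d4^d\log n)$. We show that $O(2^d\log n+d^34^d)$ examples suffice, and that the additive term cannot be reduced below $4^{d-o(d)}$.

For decision trees of depth $d$ we show that $O(2^d\min\{d\log n,\log n+d^3\})$ examples suffice. The same method learns these trees deterministically from $O(d^22^d\log n)$ membership queries. In both settings the previous bounds were at least $4^d\log n$.
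\end{abstract}

\noindent{\bf Keywords:} Exact learning, Uniform examples, Low-degree functions, Decision trees, Relevant variables

\section{Introduction}

Low-degree functions have been a basic object of learning theory since the work of Linial, Mansour and Nisan~\cite{LMN93}. Their algorithm uses about $n^d$ uniform examples. Eskenazis and Ivanisvili~\cite{EI22} discovered that, for fixed degree and accuracy, $O(\log n)$ examples are enough. This raised the question of the correct dependence on $d$.

In this paper we answer it for the class $\DEG_d$ of boolean functions of degree at most $d$ over the reals. We also treat its subclass $\DT_d$, the decision trees of depth at most $d$. The learner has to output the target exactly, so our upper bounds hold for every accuracy. Running time is unrestricted unless we state a bound on it.

Our starting point is the work of Bshouty and Costa~\cite{BC18} on learning $d$-juntas, the functions with at most $d$ relevant variables, from membership queries. Two juntas together have up to $2d$ variables, and it takes $4^d$ queries to see all the assignments to them. Nevertheless $O(d2^d\log n)$ queries distinguish all pairs. A function in $\DEG_d$ or $\DT_d$ can have $2^d-1$ relevant variables. We show that, even so, the coefficient of $\log n$ for these classes is of the same order as for juntas.

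\subsection{Results for Learning from Uniform Examples}

Eskenazis, Ivanisvili and Streck~\cite{EIS23} prove that learning $\DEG_d$ takes $\Omega(2^d\log n)$ examples when $n$ is large, even to constant accuracy. For exact learning this holds for all $n>2d$, and already for juntas~\cite{BC18}. These are results (1) and (5) in Table~\ref{T1}. The upper bound of~\cite{EIS23} for accuracy $\epsilon$ is $O(d2^{d^2}\epsilon^{-1}\log n)$. Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos~\cite{ADEP24} improve it to $O(d4^d\log n)$, with exact output, by rounding the empirical Fourier coefficients. See (3). A factor of $d2^d$ separates (1) from (3).

\begin{table}[ht]
\centering
\caption{Results for Learning from Uniform Examples}\label{T1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c|c}
\toprule
 & Lower Bound & Upper Bound & Time $n^{O(d)}$\\
\hline\hline
\multicolumn{4}{c}{\bf Degree $d$}\\
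\hline\hline
Previous & $\N{1}2^d\log n$ & $\N{3}d4^d\log n$ & $\N{3}d4^d\log n$\\
\hline
Ours & $\N{2}4^{d-O(\sqrt{d\log d})}$ & $\N{4}2^d\log n+d^34^d$ & ---\\
\hline\hline
\multicolumn{4}{c}{\bf Decision trees of depth $d$}\\
\hline\hline
Previous & $\N{5}2^d\log n$ & $\N{6}4^d\log n$ & $\N{6}4^d\log n$\\
\hline
Ours & --- & $\N{7}2^d\log n+d^32^d$ & $\N{8}d2^d\log n$\\
\bottomrule
\end{tabular}
\end{table}

Our main result is (4). The learner outputs a consistent function with the fewest relevant variables. Result (2) shows that an additive term of about $4^d$ is needed. Hence, for $n>2d$, the sample complexity of $\DEG_d$ is
$$\Theta(2^d\log n)+4^{d\pm o(d)}\enspace.$$

For decision trees, result (6) is Occam's razor~\cite{BEHW87} at accuracy $2^{-d-1}$. We show that every consistent tree is already correct after $O(d2^d\log n)$ examples. This is result (8), which is within a factor $O(d)$ of the lower bound for all $n>2d$. Result (7) is optimal up to a constant factor once $\log n\ge d^3$.

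\subsection{Results for Learning from Membership Queries}

Decision trees are named in~\cite{BC18} as a direction for later work. Bshouty and Haddad-Zaknoon~\cite{BH19} place the query complexity of $\DT_d$ between $\Omega(2^d\log n)$ and $\tilde O(4^d)\log n$, where $\tilde O$ hides powers of $d$. They do so for deterministic and randomized algorithms, adaptive or not, and they pose the improvement of the upper bound as an open problem. For randomized adaptive algorithms they achieve $\tilde O(4^d)+O(2^d\log n)$, see also~\cite{BH21}.

Uniform examples are random non-adaptive queries, so (7) and (8) determine both randomized complexities up to powers of $d$. Table~\ref{T2} lists the deterministic results. The lower bound (9) is the bound for universal sets, see~\cite{BC18}, and (10) is quoted from~\cite{BH19}. Result (11) holds for all of $\DEG_d$, and it improves on (10) when $\log n$ is superpolynomial in $d$. Result (12) is within a factor $O(d^2)$ of the lower bound.

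\begin{table}[ht]
\centering
\caption{Results for Deterministic Learning of $\DT_d$}\label{T2}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c|c}
\toprule
 & Lower Bound & Non-adaptive & Adaptive\\
\hline\hline
Previous & $\N{9}2^d\log n$ & $\N{10}\tilde O(4^d)\log n$ & $\N{10}\tilde O(4^d)\log n$\\
\hline
Ours & --- & $\N{11}d2^d\log n+d^24^d$ & $\N{12}d^22^d\log n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

Following Damaschke~\cite{D00}, Bshouty and Costa compare two juntas by fixing their common variables. Each query then becomes an edge of a bipartite graph, whose two sides are the assignments to the private variables of the two juntas. Their key inequality says that if the graph has $t$ components, then a random assignment joins two of them with probability at least $(t-1)/2^{d+1}$. So the chance of progress is proportional to the ambiguity that remains, and a potential that measures this ambiguity falls geometrically.

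For our classes the graph can have doubly exponentially many vertices, and it is far from connected. A similar proportionality holds for a different measure of ambiguity. Lemmas~\ref{countdeg} and~\ref{counttree} bound the logarithm of the number of candidates at distance $\epsilon$ by a multiple of $\epsilon$. This gives (8) and (11), and the potential argument gives (12). Haviv and Regev~\cite{HR16} derived sample bounds from a count of this kind for Fourier-sparse functions.

To remove the last factor of $d$ we reveal the target's relevant variables in all the examples before the other variables, which can be pictured on a similar bipartite graph. This step follows the analysis of random designs in group testing~\cite{M78,AS12}, with Gallager's fractional union bound~\cite{G65}. It succeeds because of Lemma~\ref{entropy}: any $r$ relevant variables of a function in $\DEG_d$ account for $\Omega(r/2^d)$ bits of conditional entropy. That lemma strengthens the $O(2^d)$ bound of Chiarelli, Hatami and Saks~\cite{CHS20} on the number of relevant variables, and its proof uses their weights and their induction.

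\section{Definitions and Preliminary Results}

This section fixes the notation and proves the facts about degree that we need.

Throughout, $n\ge2$, $d\ge 1$ and $0<\delta\le1/2$. We write $[n]=\{1,\ldots,n\}$, and $\log$ is the logarithm to base $2$. Probabilities, expectations and variances over assignments are with respect to the uniform distribution. For boolean functions $f,g:\{0,1\}^n\to\{0,1\}$ let $\dist(f,g)=\Pr[f(x)\ne g(x)]$.

Every $u:\{0,1\}^n\to\mathbb R$ is a unique multilinear polynomial, whose degree is $\deg(u)$. If $\rho$ assigns values to some of the variables, then $u_\rho$ is the resulting restriction of $u$. Let $D_iu=u|_{x_i\gets1}-u|_{x_i\gets0}$. The set of {\it relevant} variables is $\Rel(u)=\{i: D_iu\not\equiv0\}$. A decision tree of depth $d$ computes a function of degree at most $d$, so $\DT_d\subseteq\DEG_d$.

A {\it uniform example} of the target $f$ is a pair $(x,f(x))$ with $x$ uniform, and different examples are independent. A {\it membership query} returns $f(x)$ at a point of the learner's choice. A function is {\it consistent} if it agrees with all the labels that were seen. To {\it learn} a class is to output $f$ itself, for every target $f$ in the class.

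Nisan and Szegedy prove

\begin{lemma}\cite{NS94}\label{NS}
\begin{enumerate}
\item If $u\not\equiv0$ and $\deg(u)\le e$, then $\Pr[u(x)\ne0]\ge2^{-e}$.
\item Let $f$ be a boolean function of degree $e$ and let $x$ be an assignment. Suppose that $B_1,\ldots,B_k$ are disjoint sets of variables, and that flipping any one of these sets in $x$ changes $f(x)$. Then $k\le2e^2$.
\end{enumerate}
\end{lemma}

In particular, distinct functions in $\DEG_d$ are at distance at least $2^{-d}$.

We say that a class $C\subseteq\DEG_d$ has {\it growth} $\kappa$ if, for every $f\in C$ and every integer $w\ge1$, at most $e^{\kappa w}$ functions $g\in C$ satisfy $\dist(f,g)\le w2^{-d}$. Such a bound is used through the next lemma.

\begin{lemma}\label{sum}
Let $(\epsilon_j)$ be a finite family of numbers, each at least $2^{-d}$, and let $\kappa\ge0$. Suppose that for every integer $w\ge1$ at most $e^{\kappa w}$ of them are at most $w2^{-d}$. If $m\ge2^d(2\kappa+\ln(2/\delta))$, then $\sum_je^{-m\epsilon_j}\le\delta$.
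\end{lemma}
\begin{proof}
At most $e^{\kappa(w+1)}\le e^{2\kappa w}$ indices have $\lfloor2^d\epsilon_j\rfloor=w$. So the sum is at most $\sum_{w\ge1}e^{2\kappa w-mw/2^d}\le\sum_{w\ge1}(\delta/2)^w\le\delta$.
\end{proof}

\subsection{Degree, Relevant Variables and Entropy}

Write $u=\sum_S\hat u(S)\chi_S$, where the functions $\chi_S=\prod_{i\in S}(1-2x_i)$ are orthonormal. As in~\cite{CHS20}, give each variable a weight:
$$\omega_i(u)=2^{-1-\deg(D_iu)}\ \mbox{ for } i\in\Rel(u),\qquad \omega_i(u)=0\ \mbox{ otherwise}\enspace.$$
Let $\omega(u)=\sum_i\omega_i(u)$. If $\deg(u)\le d$, then every relevant variable has weight at least $2^{-d}$. The following two properties come from~\cite{NS94,CHS20}. We include their short proofs.

\begin{lemma}\label{weights}
Let $u$ be integer valued.
\begin{enumerate}
\item If $\deg(u)\le e$, then $\omega(u)\le2e\Var(u)$. In particular $|\Rel(u)|\le2e2^e\Var(u)$.
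\item Let $\rho$ be a uniform assignment to a set $H$ of variables, and let $i\notin H$. Then $\omega_i(u)\le\E_\rho[\omega_i(u_\rho)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{NS} and integrality, $2\omega_i(u)\le\Pr[D_iu\ne0]\le\E[(D_iu)^2]$. Also
$$\sum_i\E[(D_iu)^2]=4\sum_S|S|\hat u(S)^2\le4e\Var(u)\enspace.$$
This gives the first part.

For the second part it is enough to treat $H=\{j\}$. Let $u_0,u_1$ be the two restrictions, so that $D_iu=(1-x_j)D_iu_0+x_jD_iu_1$. If both $D_iu_b$ are nonzero, then both have degree at most $\deg(D_iu)$, and both weights are at least $\omega_i(u)$. If only $D_iu_b$ is nonzero, then its degree is $\deg(D_iu)-1$, and $\omega_i(u_b)=2\omega_i(u)$. If both are zero, then $\omega_i(u)=0$.
\end{proof}

A boolean function has variance at most $1/4$. Therefore
\begin{equation}\label{rel}
|\Rel(f)|\le d2^{d-1}\quad\mbox{for every } f\in\DEG_d\enspace.
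\end{equation}

Let $\phi(v)=v\ln(1/v)$ and $\phi(0)=0$. For a random bit of variance $v$, the value $\phi(v)$ is at most the entropy of the bit. We now prove

\begin{lemma}\label{entropy}
There is an absolute constant $c$ with the following property. Let $f\in\DEG_d$, let $Z\subseteq\Rel(f)$, and let $\rho$ be a uniform assignment to $\Rel(f)\setminus Z$. Then
$$|Z|\le c\,2^d\,\E_\rho[\phi(\Var(f_\rho))]\enspace.$$
\end{lemma}
\begin{proof}
Fix an integer $t\ge1$. We first show, by induction on $e$, that every boolean function $g$ of degree $e$ satisfies
\begin{equation}\label{ind}
\omega(g)\le 2t\Var(g)+\sum_{t<j\le e}2j^32^{-j}\enspace.
\end{equation}
For $e\le t$ this is Lemma~\ref{weights}.

Let $e>t$. Choose a maximal collection of pairwise disjoint monomials of $g$ of degree $e$, and let $H$ be the set of their variables. If we set all the variables outside one of these monomials to $0$, the monomial survives and the function is not constant. So each of them contains a set whose flip changes $g(0,\ldots,0)$. By Lemma~\ref{NS} the collection has at most $2e^2$ members, and $|H|\le2e^3$. Each variable of $H$ has weight $2^{-e}$. Thus, for a uniform assignment $\sigma$ to $H$, Lemma~\ref{weights} gives
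$$\omega(g)\le2e^32^{-e}+\E_\sigma[\omega(g_\sigma)]\enspace.$$
By maximality $H$ meets every monomial of degree $e$, so $\deg(g_\sigma)<e$. The induction hypothesis and $\E_\sigma[\Var(g_\sigma)]\le\Var(g)$ now give (\ref{ind}).

The sum in (\ref{ind}) is at most $c_02^{-t/2}$, where $c_0=\sum_{j\ge1}2j^32^{-j/2}$. Suppose that $v=\Var(g)>0$ and take $t=\lceil2\log(1/v)\rceil$. Since $\ln(1/v)\ge\ln4>1$, we get
$$\omega(g)\le 2v(2\log(1/v)+1)+c_0v\le c\,\phi(v),\qquad c=c_0+8\enspace.$$
For constant $g$ both $\omega(g)$ and $\phi(v)$ are $0$. Finally, by Lemma~\ref{weights},
$$|Z|2^{-d}\le\sum_{i\in Z}\omega_i(f)\le\E_\rho[\omega(f_\rho)]\le c\,\E_\rho[\phi(\Var(f_\rho))]\enspace.$$
\end{proof}

\section{Learning Low-Degree Functions from Uniform Examples}

This section proves results (2) and (4).

\subsection{Lower Bound}

Bshouty and Costa show

\begin{lemma}\cite{BC18}\label{BC}
For $n>2d$, a randomized non-adaptive algorithm that learns the $d$-juntas with probability at least $1/2$ uses $\Omega(2^d\log n)$ membership queries.
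\end{lemma}

Every $d$-junta is in $\DT_d$. So $\Omega(2^d\log n)$ uniform examples are needed for both of our classes. The next theorem accounts for the additive term. It holds even for adaptive queries and constant accuracy. Its proof uses the pigeonhole principle on coefficients, one variable at a time. A related pigeonhole argument is used for a different question in~\cite{C26}.

\begin{theorem}\label{lower}
Let $k$ be an integer with $1\le k\le n$ and $k\le2d-2\sqrt{d\ln(16d+16)}$. Suppose that a randomized algorithm uses at most $m$ uniform examples or adaptive membership queries and, for every $f\in\DEG_d$, outputs with probability at least $1/2$ a boolean function $h$ with $\dist(f,h)\le1/4$. Then $m\ge2^{k-4}-1$.

In particular, $m\ge4^{d-O(\sqrt{d\log d})}$ for $n\ge2d$ and large $d$.
\end{theorem}
\begin{proof}
Let $B_j$ be the set of boolean functions of $x_1,\ldots,x_j$ of degree at most $d$, and let $b_j=\log|B_j|$. For $j\le d$ we have $b_j=2^j$.

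Let $j\ge d$. Call two functions in $B_j$ equivalent if each monomial of degree $d$ has the same coefficient in both. Such a coefficient is an alternating sum of $2^d$ bits, so it is an integer in $[-2^{d-1},2^{d-1}]$. Hence there are at most $2^{(d+1)\binom jd}$ equivalence classes.

If $f_0$ and $f_1$ are equivalent, then $f_0+x_{j+1}(f_1-f_0)$ is in $B_{j+1}$, and it determines the pair $(f_0,f_1)$. Counting equivalent pairs by the Cauchy--Schwarz inequality gives $b_{j+1}\ge2b_j-(d+1)\binom jd$. Therefore
$$\frac{b_k}{2^k}\ge1-(d+1)\sum_{d\le j<k}\binom jd2^{-j-1}\enspace.$$
The $j$th summand is the probability that a fair coin shows its $(d+1)$st head at toss $j+1$. So the sum is the probability of more than $d$ heads in $k$ tosses. By Hoeffding's inequality this is at most $\exp(-(2d-k)^2/(4d))\le1/(16d+16)$. Thus $b_k\ge\frac{15}{16}2^k$.

Fix any boolean function $h$ of all $n$ variables, and let $F$ be a uniformly random boolean function of $x_1,\ldots,x_k$. Then $\dist(F,h)$ is an average of $2^k$ independent variables in $[0,1]$, each of mean $1/2$. It is at most $1/4$ with probability at most $\exp(-2^k/8)$. So $h$ is within distance $1/4$ of at most $2^{\frac782^k}$ members of $B_k$.

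By averaging, we can fix the coins of the algorithm and the example points so that it succeeds on at least half of $B_k$. It then has at most $2^m$ possible outputs. Hence $m+\frac782^k\ge b_k-1$, which gives the bound.
\end{proof}

\subsection{Upper Bound for Consistent Algorithms}

We count the differences of two functions in $\DEG_d$. The point is that $\log n$ is paid for each variable of the difference, and not for each of its Fourier coefficients. Let
$$\kappa_1(n)=2d\ln n+d2^d\ln\left(3\min\{n,d2^{d+1}\}+3\right)=O(d\log n+d^22^d)\enspace.$$

\begin{lemma}\label{countdeg}
For every integer $w\ge1$, there are at most $e^{\kappa_1(n)w}$ functions $u:\{0,1\}^n\to\{-1,0,1\}$ with $\deg(u)\le d$ and $\Pr[u\ne0]\le w2^{-d}$. In particular, $\DEG_d$ has growth $\kappa_1(n)$.
\end{lemma}
\begin{proof}
We may assume that $w\le2^d$. Since $\Var(u)\le\E[u^2]\le w2^{-d}$, Lemma~\ref{weights} gives $|\Rel(u)|\le2dw$. Let $r=\min\{n,2dw\}$. There are at most $n^{2dw}$ choices for a set $R$ of $r$ variables that contains $\Rel(u)$.

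The multilinear polynomial of $u$ has integer coefficients. Substituting $x_i=(1-\chi_{\{i\}})/2$ shows that every $2^d\hat u(S)$ is an integer. Hence
$$\sum_S|2^d\hat u(S)|\le\sum_S(2^d\hat u(S))^2=4^d\E[u^2]\le w2^d\enspace.$$
So $2^du$ is a sum of $w2^d$ terms, each of which is $0$ or $\pm\chi_S$ with $S\subseteq R$ and $|S|\le d$. A term can be chosen in at most $2(r+1)^d+1\le(3r+3)^d$ ways. The number of functions is therefore at most $n^{2dw}(3r+3)^{dw2^d}$.
\end{proof}

\begin{theorem}\label{consdeg}
After $O(d2^d\log n+d^24^d+2^d\log(1/\delta))$ uniform examples of $f\in\DEG_d$, with probability at least $1-\delta$ no other function in $\DEG_d$ is consistent.
\end{theorem}
\begin{proof}
A function $g\ne f$ is consistent with $m$ examples with probability at most $e^{-m\,\dist(f,g)}$. Sum over $g$, using Lemmas~\ref{sum} and~\ref{countdeg}.
\end{proof}

\subsection{An Algorithm with the Optimal Coefficient of $\log n$}

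The union bound above cannot give less than $d2^d\log(n/d)$, since at least $\binom nd$ terms are at distance $2^{-d}$ from the zero function. These terms have more relevant variables than the target, which suggests the following rule for a class $C$.

\begin{center}
\fbox{{\bf MinVar}: output a consistent $g\in C$ that minimizes $|\Rel(g)|$.}
\end{center}

The next theorem reduces the analysis of MinVar to counting functions of $d2^d$ variables.

\begin{theorem}\label{reduction}
Let $C\subseteq\DEG_d$ be closed under permutations of the variables, and let $N=\min\{n,d2^d\}$. Suppose that $\{g\in C:\Rel(g)\subseteq[N]\}$ has growth $\kappa$. Then MinVar learns $C$ with probability at least $1-\delta$ from
$$m\ge\max\left\{16c\,2^d\ln n,\ \ 2d\,2^d\left(2\kappa+\ln\frac2\delta\right)\right\}$$
uniform examples, where $c$ is the constant of Lemma~\ref{entropy}.
\end{theorem}
\begin{proof}
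Let $f$ be the target. Call $g\in C$ a {\it rival} if $g\ne f$ and $|\Rel(g)|\le|\Rel(f)|$. MinVar can fail only if some rival is consistent. By symmetry and (\ref{rel}) we may assume that $\Rel(f)\subseteq[N]$.

A {\it copy} of $g$ is a function obtained from $g$ by a permutation of the variables that fixes every element of $\Rel(f)$. By (\ref{rel}), $|\Rel(f)\cup\Rel(g)|\le N$. So every rival is a copy of a rival whose relevant variables are in $[N]$. We will show that every rival $g$ satisfies
\begin{equation}\label{copies}
\Pr[\mbox{some copy of $g$ is consistent}]\le\exp\left(-\frac m{2d}\,\dist(f,g)\right)\enspace.
\end{equation}
The theorem then follows by summing over the rivals with $\Rel(g)\subseteq[N]$ and applying Lemma~\ref{sum} with $m/(2d)$ in place of $m$.

We now prove (\ref{copies}). Let $\epsilon=\dist(f,g)$ and
$$W=\Rel(f)\cap\Rel(g),\qquad Z=\Rel(f)\setminus W,\qquad Y=\Rel(g)\setminus W\enspace.$$
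Then $|Y|\le|Z|$, and $g$ has at most $n^{|Z|}$ copies.

For each assignment $\rho$ to $W$, consider the bipartite graph whose left side $\{0,1\}^Z$ is colored by $f_\rho$ and whose right side $\{0,1\}^Y$ is colored by $g_\rho$. An example $x$ with $x_W=\rho$ adds the edge $(x_Z,x_Y)$. The function $g$ is consistent exactly when all edges in all these graphs are monochromatic. Replacing $g$ by a copy changes only the right ends of the edges.

Define
$$q(x)=\Pr_{y\in\{0,1\}^Y}\left[g(x_W,y)=f(x_W,x_Z)\right]\enspace.$$
Let $x^{(1)},\ldots,x^{(m)}$ be the example points, and condition on their entries in $\Rel(f)$. All other entries remain independent and uniform. So each copy is consistent with conditional probability $\prod_tq(x^{(t)})$. Put $\theta=1/d$. Since $\min\{1,s\}\le s^\theta$ for $s\ge0$,
\begin{equation}\label{gallager}
\begin{aligned}
\Pr[\mbox{some copy of $g$ is consistent}]
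&\le\E\Big[\min\Big\{1,\ n^{|Z|}\prod_{t=1}^mq(x^{(t)})\Big\}\Big]\\
&\le n^{\theta|Z|}\left(\E[q^\theta]\right)^m\enspace.
\end{aligned}
\end{equation}
We claim that
\begin{equation}\label{two}
1-\E[q^\theta]\ge\theta\epsilon\qquad\mbox{and}\qquad1-\E[q^\theta]\ge\frac{\theta|Z|}{8c\,2^d}\enspace.
\end{equation}
Averaging the two inequalities, we bound the right side of (\ref{gallager}) by
$$\exp\left(\theta|Z|\ln n-\frac{m\theta|Z|}{16c\,2^d}-\frac{m\theta\epsilon}2\right)\le\exp\left(-\frac{m\epsilon}{2d}\right)\enspace,$$
which is (\ref{copies}).

It remains to prove (\ref{two}). By concavity, $1-s^\theta\ge\theta(1-s)$ for $s\in[0,1]$. Since $\E[1-q]=\epsilon$, the first inequality follows.

For the second, fix $\rho$ and let $a=\E[f_\rho]$, $b=\E[g_\rho]$ and $v=a(1-a)=\Var(f_\rho)$. Then
$$L:=1-\E[q^\theta\mid x_W=\rho]=a\left(1-b^\theta\right)+(1-a)\left(1-(1-b)^\theta\right)\enspace.$$
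By Lemma~\ref{entropy} it suffices to show that $L\ge\theta\phi(v)/8$. This is clear when $v=0$. Otherwise Lemma~\ref{NS} gives $2^{-d}\le a\le1-2^{-d}$. Replacing $(a,b)$ by $(1-a,1-b)$ changes neither $L$ nor $v$, so we may assume that $a\le1/2$. Then $a^2\le v\le a$, and $\phi(v)\le2a\ln(1/a)$.

Suppose first that $b\le\sqrt a$. The number $s=\frac\theta2\ln(1/a)$ lies in $[0,1]$, because $a\ge2^{-d}$. Hence
$$L\ge a(1-e^{-s})\ge\frac{as}2=\frac\theta4\,a\ln\frac1a\ge\frac\theta8\,\phi(v)\enspace.$$
Suppose now that $b>\sqrt a$. Since $\sqrt a\ln(1/a)\le1$,
$$L\ge(1-a)\theta b\ge\frac\theta2\sqrt a\ge\frac\theta2\,a\ln\frac1a\ge\frac\theta8\,\phi(v)\enspace.$$
\end{proof}

We can now give the main result.

\begin{theorem}\label{main}
MinVar learns $\DEG_d$ with probability at least $1-\delta$ from
$$O\left(2^d\log n+d^34^d+d2^d\log(1/\delta)\right)$$
uniform examples.
\end{theorem}
\begin{proof}
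By Lemma~\ref{countdeg}, Theorem~\ref{reduction} applies with $\kappa=\kappa_1(N)=O(d^22^d)$.
\end{proof}

\section{Learning Decision Trees from Uniform Examples}

This section proves results (7) and (8). By Theorem~\ref{lower}, they must use more than the degree of a tree. The extra property is that each step down the tree halves the subcube and also doubles the guaranteed distance between candidates on it.

\subsection{Counting the Trees Near a Function}

We prove

\begin{lemma}\label{counttree}
Let $h$ be any boolean function and let $\epsilon\ge0$. The number of functions $g\in\DT_d$ with $\dist(g,h)\le\epsilon$ is at most
$$(n+3)^{1+(d+1)2^{d+2}\epsilon}\enspace.$$
In particular, $\DT_d$ has growth $\kappa_2(n)=9d\ln(n+3)$.
\end{lemma}
\begin{proof}
For each such $g$ fix a tree of depth at most $d$ in which no variable repeats on a path. The assignments that reach a node of depth $t$ form a subcube of measure $2^{-t}$. Call a node $\nu$ {\it heavy} if
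$$\Pr[x\mbox{ reaches $\nu$ and }g(x)\ne h(x)]\ge2^{-d-1}\enspace,$$
and {\it light} otherwise. Nodes of the same depth have disjoint subcubes, so each depth has at most $2^{d+1}\epsilon$ heavy nodes. The total number $b$ of heavy nodes is thus at most $(d+1)2^{d+1}\epsilon$.

Let $\nu$ be a light node of depth $t$. On its subcube, $g$ has degree at most $d-t$, and it differs from $h$ on less than a $2^{-(d-t)-1}$ fraction of the points. Two functions with these properties differ on less than a $2^{-(d-t)}$ fraction, so they are equal by Lemma~\ref{NS}. Therefore $h$ and the path to $\nu$ determine $g$ on the subcube of $\nu$.

Encode $g$ by the following preorder traversal. At a light node write $*$ and do not descend. At a heavy leaf write its label. At a heavy internal node write its variable and visit both children. The result is a string of at most $2b+1$ symbols from an alphabet of size $n+3$. Together with $h$ it determines $g$. A reader of the string can tell where the traversal ends, so we may pad all the strings to length $\lfloor1+(d+1)2^{d+2}\epsilon\rfloor$. This proves the count.

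For $\epsilon=w2^{-d}$ with $w\ge1$, the exponent is $1+4(d+1)w\le9dw$.
\end{proof}

\subsection{Upper Bound and Algorithms}

\begin{theorem}\label{constree}
After $m=O(d2^d\log n+2^d\log(1/\delta))$ uniform examples of $f\in\DT_d$, with probability at least $1-\delta$ every consistent tree of depth at most $d$ computes $f$. Such a tree can be found in time $mn^{O(d)}$.
\end{theorem}
\begin{proof}
The first claim is the union bound of Theorem~\ref{consdeg}, with Lemma~\ref{counttree} in place of Lemma~\ref{countdeg}.

For the second we use the standard recursion, cf.~\cite{EH89}. A sample with both labels has a consistent tree of depth at most $e$ if and only if $e\ge1$ and some variable splits it into two samples that have consistent trees of depth at most $e-1$. Any other sample is fitted by a leaf. The recursion makes $O((2n)^d)$ calls.
\end{proof}

\begin{theorem}\label{mintree}
MinVar learns $\DT_d$ with probability at least $1-\delta$ from
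$$O\left(2^d\log n+d^32^d+d2^d\log(1/\delta)\right)$$
uniform examples.
\end{theorem}
\begin{proof}
A function in $\DT_d$ whose relevant variables are in $[N]$ has a tree of depth at most $d$ on $x_1,\ldots,x_N$, obtained by fixing the other variables. By Lemma~\ref{counttree}, Theorem~\ref{reduction} applies with $\kappa=\kappa_2(N)=O(d^2)$.
\end{proof}

The output of MinVar is consistent, so it achieves the smaller of the bounds in Theorems~\ref{constree} and~\ref{mintree}.

\section{Deterministic Learning from Membership Queries}

This section proves results (11) and (12).

\subsection{A Non-adaptive Algorithm}

Lemma~\ref{countdeg} counts the differences of all pairs of functions at once. So one set of queries serves every target.

\begin{theorem}
A deterministic non-adaptive algorithm can learn $\DEG_d$, and hence $\DT_d$, from $O(d2^d\log n+d^24^d)$ membership queries.
\end{theorem}
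\begin{proof}
Choose $m=\lceil2^d(2\kappa_1(n)+\ln4)\rceil$ independent uniform points. A nonzero function $u:\{0,1\}^n\to\{-1,0,1\}$ of degree at most $d$ vanishes on all of them with probability at most $e^{-m\Pr[u\ne0]}$. By Lemmas~\ref{sum} and~\ref{countdeg} these probabilities sum to at most $1/2$. So there is a set of at most $m$ points on which no such $u$ vanishes. Any two functions in $\DEG_d$ differ on this set.
\end{proof}

\subsection{An Adaptive Algorithm}

We use the greedy rule that asks the most evenly split query, a form of halving, cf.~\cite{H95}. We analyze it with a geometrically falling potential, as in~\cite{BC18}. Here it matters that the center $h$ in Lemma~\ref{counttree} need not be a tree.

\begin{theorem}
A deterministic adaptive algorithm can learn $\DT_d$ from $O(d^22^d\log n)$ membership queries.
\end{theorem}
\begin{proof}
Let $V\subseteq\DT_d$ be the set of functions that are consistent with the answers so far, and let $X(V)=\ln|V|$. The algorithm stops when $X(V)=0$.

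Suppose that $|V|\ge2$. Let $h$ be the pointwise majority of $V$, with ties broken arbitrarily. Let $p(x)\le1/2$ be the fraction of $V$ that disagrees with $h$ at $x$, and let $\epsilon=\E[p(x)]$. The algorithm asks a point that maximizes $p$. Either answer removes at least an $\epsilon$ fraction of $V$. So the new set $V'$ satisfies $X(V')\le X(V)-\epsilon$.

Notice that $\epsilon$ is the average of $\dist(g,h)$ over $g\in V$. For distinct $g,g'\in V$ we have $\dist(g,h)+\dist(g',h)\ge2^{-d}$. Averaging over these pairs gives $\epsilon\ge2^{-d-1}$. By Markov's inequality, at least half of $V$ is within distance $2\epsilon$ of $h$. Lemma~\ref{counttree} now gives
$$X(V)\le\ln2+\left(1+(d+1)2^{d+3}\epsilon\right)\ln(n+3)\le K\epsilon\enspace,$$
where $K=20d2^d\ln(n+3)$. Therefore
$$X(V')\le X(V)\left(1-\frac1K\right)\qquad\mbox{and}\qquad X(V')\le X(V)-2^{-d-1}\enspace.$$

A tree has fewer than $2^{d+1}$ nodes, so initially $X\le2^{d+1}\ln(n+2)$. By the first inequality, $X\le\ln(n+2)$ after at most $\lceil(d+1)K\rceil$ queries. By the second, the algorithm stops within $\lceil2^{d+1}\ln(n+2)\rceil$ further queries.
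\end{proof}

\section{Conclusions and Future Work}

For exact learning from uniform examples, the coefficient of $\log n$ is $\Theta(2^d)$ for juntas, for decision trees and for boolean functions of degree $d$. The classes differ in the term that does not depend on $n$. It is $\tilde O(2^d)$ for the first two and $4^{d\pm o(d)}$ for the third.

Some lower-order gaps remain. For $\DEG_d$, our bounds on the additive term differ by a factor of $2^{O(\sqrt{d\log d})}$. For $\DT_d$ with $\log n<d^3$, the bounds differ by a factor of at most $O(d)$, and we do not know whether $O(2^d(d+\log n))$ examples suffice.

Apart from Theorem~\ref{constree}, our algorithms search exhaustively. We leave open whether the sample bound of Theorem~\ref{main} can be reached in time $n^{O(d)}$.

\end{document}
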